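# GENERALIZED SEMI-INFINITE OPTIMIZATION: THE CLOSURE OF THE FEASIBLE SET IS GENERICALLY A MANIFOLD FOR ONE LOWER LEVEL EQUATION, BUT NOT ALWAYS FOR TWO

Claude

*Autonomous unpublished manuscript*

We consider feasible sets

$$M=\{x\mid g(x,y)\ge 0\ \ (y\in Y(x))\},\qquad Y(x)=\{y\mid u(x,y)=0,\ v(x,y)\ge 0\},$$

with $C^\infty$ data, where $x$ ranges over a ball in $\mathbb R^n$ and the sets $Y(x)$ lie inside a ball in $\mathbb R^q$. No constraint qualification is assumed. Let $r$ be the number of equations in $u=0$. If $r\le1$, then for an open and dense set of data a homeomorphic change of $x$ turns the closure of $M$ into a set described by one smooth inequality with nonvanishing gradient. If $r\ge2$, $q\ge r+185$ and $n$ is large, then for a nonempty open set of data this closure is not a topological manifold with boundary.

## 1. Introduction, a topological model for at most one equation

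A semi-infinite problem is called *ordinary* if its index set is fixed, and *generalized* if that set moves with the decision variable. We study the generalized problem

$$\mathcal P(f,g,u,v)\qquad\begin{cases}\text{Minimize } f(x)\text{ on } M:=\{x\in X\mid g(x,y)\ge0\ \ (y\in Y(x))\},\\[1ex] \text{where } Y(x):=\{y\in Z\mid u(x,y)=0,\ v(x,y)\ge0\}.\end{cases}$$

Here $X\subset\mathbb R^n$ and $Z\subset\mathbb R^q$ ($n,q\geq 1$) are the closed unit balls, and $\mathcal U$ denotes the interior of $X$. The functions $g$, $u=(u_1,\dots,u_r)$ and $v=(v_1,\dots,v_s)$ are of class $C^\infty$ on $X\times Z$.

**Assumption A (Boundedness).** *No set $Y(x)$ $(x\in X)$ meets $\partial Z$.*

The data $(g,u,v)$ satisfying this assumption form an open set $\mathcal D$ in the $C^\infty$ topology. A property is *generic* if it holds on an open and dense subset of $\mathcal D$.

Weber [18] showed that a generalized problem can be rewritten as an ordinary one if all sets $Y(x)$ satisfy the linear independence constraint qualification (LICQ). This gives access to the theory of Jongen, Twilt and Weber [10]. There, under the extended Mangasarian–Fromovitz constraint qualification (EMFCQ), the feasible set is a topological manifold with boundary, and for compact feasible sets EMFCQ characterizes topological stability. However, LICQ for all $x$ is a severe restriction, as [18] points out (see [8] for a recent discussion). Without it, $M$ may have re-entrant corners and need not be closed [9].

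Closing the set and admitting a homeomorphism removes these two effects. So we ask whether the closure $\overline M$ is generically homeomorphic to an ordinary feasible set satisfying a constraint qualification.

For $r=0$, Günzel, Jongen and Stein [7] and Guerra Vázquez, Jongen and Shikhman [6] described $\overline M$ for generic data, and the manifold property follows from the symmetric constraint qualification of [6]. That theory does not cover the equations admitted in [9, 18]. Related generic singularities of constrained extremal problems are studied in [5]. We prove that the answer changes exactly between one and two equations:

— *For $r\le1$, in all dimensions, $\overline M\cap\mathcal U$ is generically the image of a smooth domain under a homeomorphism of $\mathcal U$* (Theorem 1.7).

— *For $r\ge2$, $q\ge r+185$ and large $n$, there is a nonempty open set of data for which $\overline M\cap\mathcal U$ is not a topological manifold with boundary* (Theorem 2.4).

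Both results concern the feasible set. The homeomorphism turns $f$ into a function which may be merely continuous.

Already for $r=1$ the boundary need not be a Lipschitz graph. For $g=-1$, $u=2y^2-x_3$ and $v=(y-x_1,\,x_2-y)$, the infeasible points form a thin wedge inside $\{|x_3|\le2|x|^2\}$.

For $r=2$ the difficulty is that homotopy theory offers no obstruction. The zero-free continuous maps $Z\to\mathbb C$ with given boundary values form an empty or contractible space, as one sees by taking logarithms. Our obstruction is algebraic. We construct an even polynomial map into the plane whose isolated zero can be removed by small perturbations, but not by small even ones. For earlier work on removing isolated zeros see [4, 17].

We now construct the model for $r\le1$. A reader mainly interested in two equations may go to Section 2 after Lemma 1.2. The following known tools are used.

**(T1)** *Preparation theorem* [12]. A finitely generated module over the smooth (or analytic) germs in $(p,y)$ is finitely generated over the germs in $p$, if its quotient by the maximal ideal of the latter ring has finite dimension.

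**(T2)** *Invariance* [3]. Call a locally Lipschitz vector field $\xi$ an *exit field* for a closed set $A$ if its backward local flow leaves $A$ invariant. This holds if and only if $\langle\xi(x),\nu\rangle\ge0$ for every proximal normal $\nu$ to $A$ at every $x\in A$. Hence exit fields may be added, multiplied by nonnegative Lipschitz functions, and passed to Lipschitz limits. It is sufficient that $-\xi(x)$ be, for each $x\in A$, the initial velocity of a curve in $A$.

**(T3)** *Lipschitz stratification* [15, 16]. A compact semialgebraic set has a finite partition into analytic submanifolds (strata), compatible with finitely many given closed semialgebraic subsets, such that Lipschitz fields tangent to the strata extend from each skeleton to the next. We call such fields *stratified*. Their flows preserve the strata, and every tangent vector of a stratum is a value of a stratified field.

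**(T4)** *Curve lemma* [11]. If $F^j\to F$ in $C^\infty(X\times Z)$, there is a smooth family $F_t$ with $F_0=F$ which passes through a subsequence of $(F^j)$ at times tending to $0$.

Put $w=(w_0,\dots,w_s):=(-g,v)$ and write the data as $F=(u,w)$. A *solution* at $x$ is a point $y\in Z$ with $u=0$, $w\ge0$. It is *regular* if the $y$-gradients of $u$ and of the active $w_\ell$ are linearly independent. Regular solutions persist under small perturbations. We set

$$A(F):=\{x\in X\mid \text{there is a solution at }x\},\qquad \Omega(F):=X\setminus A(F)\subseteq M(F).$$

For a system $F$ depending on $y$ alone, let $\mathcal E$ be the ring of smooth germs at $\bar y$, with maximal ideal $\mathfrak m$. Let $I(F)\subseteq\mathcal E^{r+s+1}$ consist of the vectors whose first $r$ components lie in the ideal $(u)$ and whose $w_\ell$-component lies in $(u,w_\ell)$ for each $\ell$. Define

$$T(F,\bar y):=\mathcal E^{r+s+1}\big/\big(I(F)+D_yF\cdot\mathcal E^q\big).\tag{1.1}$$

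A zero of a map is *singular* if the Jacobian there is not surjective. Suppose that $F$ is polynomial and that each map $(u,w_J)$, $J\subseteq\{0,\dots,s\}$, has finitely many singular complex zeros. The polynomial version of (1.1) is supported on these zeros. Hence $\dim T(F,\bar y)<\infty$ by the Nullstellensatz.

**Definition 1.1.** A smooth family of systems $F_p$ is *versal* at $\bar p$ if $F_{\bar p}$ has only finitely many solutions $y^i$, all interior to $Z$, and the derivatives $\partial F/\partial p_j$ at $\bar p$ span $\bigoplus_iT(F_{\bar p},y^i)$.

The next lemma adapts the usual versality argument [13] to inequalities.

**Lemma 1.2.** *Let $F_p$ be versal at $\bar p$, and let $F_{p,t}$ be smooth near the points $(\bar p,0,y^i)$, with $F_{p,0}=F_p$. Let $\mathcal A_t$ be the set of $p$ for which $F_{p,t}$ has a solution in one of some fixed small closed balls around the $y^i$. Then there is a smooth family of local diffeomorphisms $\Psi_t$, with $\Psi_0=\mathrm{id}$, such that for $(p,t)$ near $(\bar p,0)$*

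$$p\in\mathcal A_0\iff\Psi_t(p)\in\mathcal A_t .$$

*For analytic data, $\Psi$ is analytic.*

**Proof.** Form the modules (1.1) with germs in $(p,t,y)$. By (T1) and Nakayama's lemma, the $\partial F/\partial p_j$ generate their direct sum over the germs in $(p,t)$. So there are $\xi(p,t)$ and $\eta^i(p,t,y)$ with

$$\partial_tF+D_pF\,\xi+D_yF\,\eta^i\in I(F)\quad\text{near }(\bar p,0,y^i).$$

Along the trajectories of $\partial_t+\xi+\eta^i$, the vector $u$ satisfies a homogeneous linear differential equation. Where $u=0$, each $w_\ell$ satisfies a scalar one. Thus these flows preserve the solution sets. For $(p,t)$ close to $(\bar p,0)$ all solutions are close to the $y^i$. Hence the flow of $\partial_t+\xi$ gives $\Psi_t$. $\square$

**Lemma 1.3.** *Every nonempty open subset of $\mathcal D$ contains the closure of an open ball $\mathcal V$ in the space of polynomial data of degree at most $D$, for some $D$, with the following property. For some open ball $X'\supset X$, the family*

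$$F_p:=a(x,\cdot),\qquad p=(x,a)\in\mathcal N:=X'\times\mathcal V,$$

*satisfies Assumption A and is versal at every $p$ without a regular solution.*

**Proof.** For $D\ge2n+1$, the 1-jets at $n+1$ distinct complex points $y$ can be prescribed independently. A singular zero of $(u,w_J)$ imposes at least $q+1$ conditions on a 1-jet. So $n+1$ singular zeros over the same $x$ impose at least $(n+1)(q+1)$ conditions, while the points have only $n+(n+1)q$ coordinates. Therefore, outside a proper algebraic set of data, each $(u,w_J)(x,\cdot)$ has at most $n$ singular complex zeros, for every $x$. Call such data *admissible*.

Choose admissible data $F^1$ in the given open set, and choose $X'$ such that Assumption A holds on $\overline{X'}$. The condition

$$\dim T/\mathfrak m^{k+1}T\le k$$

is open in the $(k+1)$-jet of a system. By Nakayama's lemma it is equivalent to $\dim T\le k$, and it implies $\mathfrak m^kT=0$. By compactness, one $k$ serves for all points of $\overline{X'}\times Z$ and all data near $F^1$.

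Now enlarge $D$ to at least $2^{s+1}nk$, and let $\mathcal V$ be a small ball of admissible data near $F^1$. At each $p$ there are at most $2^{s+1}n$ nonregular solutions. Polynomials of degree at most $D$ interpolate arbitrary $(k-1)$-jets at these points, which gives versality. $\square$

Let $\mathcal A\subseteq\mathcal N$ be the set of parameters having a solution. It is semialgebraic and closed in $\mathcal N$. Using (T3), stratify $\mathcal N$ compatibly with $\mathcal A$ and with its boundary $\partial\mathcal A$ in $\mathcal N$.

Call $a^*\in\mathcal V$ *transversal* if, on every stratum, $a^*$ is a regular value of $(x,a)\mapsto a$ and $(a^*,1)$ is a regular value of $(x,a)\mapsto(a,|x|^2)$. By the theorems of Sard and Fubini, after a dilation of $x$ arbitrarily close to the identity, almost every $a^*$ is transversal.

**Lemma 1.4 (Stability, for any $r$).** *Let $a^*$ be transversal. For every $F\in\mathcal D$ close to $a^*$, a homeomorphism of $X$ maps $A(a^*)$ onto $A(F)$, and $M(F)\cap\mathcal U\subseteq\overline{\Omega(F)}$.*

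**Proof.** By (T4) it suffices to treat $F_t$ for small $t$, where $F_t$ is a smooth family with $F_0=a^*$. Extend this family smoothly beyond $X$. Let $\mathcal A'$ be the set of $(x,a,t)$ for which $(a+F_t-a^*)(x,\cdot)$ has a solution.

Near each $(\bar x,a^*,0)$ with $\bar x\in X$, a diffeomorphism $(p,t)\mapsto(\Psi_t(p),t)$ carries $\mathcal A\times\mathbb R$ to $\mathcal A'$. Indeed, we take the identity if there is a regular solution, and use Lemma 1.2 otherwise. Transport $\partial_t$ and the stratified fields by this map. We obtain Lipschitz fields preserving $\mathcal A'$. By transversality and (T2), they can be combined so as to prescribe $\dot a$ and $\dot t$ locally, and also the derivative of $|x|^2$ if $\bar x\in\partial X$.

Prescribe $\dot a=0$, $\dot t=1$, and keep $|x|^2$ constant near $\partial X$. Gluing with a partition of unity in $x$ and integrating gives the homeomorphisms.

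Finally, let $x\in M(F_t)\cap\mathcal U$. Adding a small constant $c>0$ to $g$ gives a point $(x,a_c,t)\notin\mathcal A'$. A local field as above, now with $\dot t=0$, moves it to a point $(x_c,a^*,t)\notin\mathcal A'$ with $|x_c-x|=O(c)$. Hence $x\in\overline{\Omega(F_t)}$. $\square$

The number of equations enters only in the next lemma.

**Lemma 1.5.** *Let $r\le1$. Every stratum in $\partial\mathcal A$ is a countable union of analytic submanifolds $S$, each having an exit field for $\mathcal A$, defined near $S$, which is nowhere tangent to $S$.*

**Proof.** Let $S\subseteq\partial\mathcal A$ be an analytic submanifold and $\bar p\in S$. There is no regular solution at $\bar p$, so the family is versal there. We deform it near each solution $y^i$.

If some $w_\ell$ is active at $y^i$, replace it by $w_\ell-t$.

Otherwise $r=1$, and $y^i$ is the only zero of $u$ in a closed ball $B$ on which $w>0$. Since $\bar p$ is a limit of parameters without solutions, $u$ does not change sign on $B$. Say $u\ge0$. Replace $u$ by $u+t$. For nearby parameters this function is positive on $\partial B$, so it has a zero in $B$ exactly when $\min_B(u+t)\le0$.

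Consequently the sets $\mathcal A_t$ decrease with $t$ near $\bar p$, and $\bar p\notin\mathcal A_t$ for small $t>0$. Take $\Psi_t$ from Lemma 1.2, and put $\chi_t:=\Psi_t^{-1}$ and $\eta_t:=\dot\chi_t\circ\chi_t^{-1}$. For $p\in\mathcal A$, the curve $\tau\mapsto\chi_{t-\tau}(\Psi_t(p))$, $\tau\ge0$, stays in $\mathcal A$ and has initial velocity $-\eta_t(p)$. So each $\eta_t$ is an analytic exit field.

The trajectory $\chi_t(\bar p)$ of this time-dependent field leaves $\mathcal A$ at once. Hence, on a small connected neighborhood of $\bar p$ in $S$, some $\eta_t$ is not everywhere tangent to $S$. Its tangency points form a proper analytic subset, which is covered by countably many analytic hypersurfaces of $S$. Induction on $\dim S$ completes the proof. $\square$

The last lemma converts such fields into a smooth model. Its second step uses the smoothing idea of Wilson [19]; compare also [2].

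**Lemma 1.6.** *Let $A$ be closed in $\mathcal U$. Suppose that its boundary $\partial A$ in $\mathcal U$ is covered by countably many smooth submanifolds $S$, and that at each $x\in S$ the values of local exit fields span a space strictly containing $T_xS$. Then there are $G\in C^\infty(\mathcal U)$, having $0$ as a regular value, and a homeomorphism $H$ of $\mathcal U$ with $H(\{G\le0\})=A$.*

**Proof.** *Step 1: an exit field which never runs along $\partial A$.* Let $\mathcal X$ be the set of bounded Lipschitz exit fields on $\mathcal U$. It is complete in the Lipschitz norm. Cover each $S$, of dimension $k$ say, by countably many compact sets $B\subseteq S$ for which there are:

- fields $\eta_0,\dots,\eta_k\in\mathcal X$ that are linearly independent on $B$;
- a smooth function $\rho$ vanishing on $B$, with $D\rho\,\eta_0\ne0$ on $B$.

Fix $B$ and $\delta>0$. The fields having no trajectory that stays in $B$ for time $\delta$ form an open subset of $\mathcal X$. We show that it is dense.

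Let $\xi\in\mathcal X$. The vectors $c\in\mathbb R^{k+1}$ for which $\xi+\sum c_j\eta_j$ has a zero on $B$ lie in a Lipschitz image of $B$, hence in a null set. Taking small $c_j>0$, we may assume $\xi\ne0$ on $B$.

Next consider $\xi+\varphi\eta_0$, where $\varphi$ is a small polynomial of degree at most $n$ which is positive on $X$. Along a trajectory inside $B$ we must have

$$\varphi=\alpha:=-D\rho\,\xi\,/\,D\rho\,\eta_0 .$$

Thus it is a nonconstant trajectory $\gamma_x$, starting at some $x$, of the field $\xi+\alpha\eta_0$, which does not depend on $\varphi$. For some integer $m$, the points $\gamma_x(j/m)$, $0\le j\le n$, are distinct and satisfy $\varphi=\alpha$. For fixed $m$ these are $n+1$ independent affine conditions on $\varphi$, locally Lipschitz in $x\in\mathbb R^n$. So the exceptional polynomials form a null set, and density follows.

By Baire's theorem, some $\xi\in\mathcal X$ has no trajectory staying in any $B$ for a positive time. By Baire's theorem on a time interval, the same is true of $\partial A$. Multiplying $\xi$ by $1-|x|^2$ makes its flow $\Phi$ complete.

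*Step 2: smoothing.* Both $A$ and its interior are backward invariant. Hence, for $b\in\partial A$, the point $\Phi_t(b)$ lies outside $A$ if $t>0$, and in the interior of $A$ if $t<0$. It follows that $W:=\Phi(\mathbb R\times\partial A)$ is open, and that $\theta(\Phi_t(b)):=t$ is continuous on $W$. Moreover $D\theta\,\xi=1$ in the sense of distributions. For a standard mollifier $k_\varepsilon$ this gives

$$D(\theta*k_\varepsilon)(x)\,\xi(x)-1=\int(\theta(z)-\theta(x))\big[Dk_\varepsilon(x-z)(\xi(x)-\xi(z))+k_\varepsilon(x-z)\operatorname{div}\xi(z)\big]dz .$$

The bracket is bounded in $L^1$, so the right side tends to zero locally uniformly. A partition of unity now yields $G_0\in C^\infty(W)$ with $|G_0-\theta|<1/4$ and $DG_0\,\xi>0$.

On the trajectory through $b$, the function $G_0$ vanishes at exactly one time $t(b)\in(-1/4,1/4)$, which is continuous in $b$. On this trajectory let $H$ be the piecewise linear change of time which sends $t(b)$ to $0$ and fixes all times $|t|\ge1$. The set $\Phi([-1,1]\times\partial A)$ is closed in $\mathcal U$, so $H$ extends by the identity to a homeomorphism of $\mathcal U$.

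Finally, put $G:=\psi\circ G_0$, where $\psi$ is smooth and sign preserving, $\psi'(0)>0$, and $|\psi(t)|=1$ for $|t|\ge1/2$. Outside $W$, put $G=-1$ on $A$ and $G=1$ elsewhere. $\square$

**Theorem 1.7 (Topological model).** *Let $r\le1$, and let $n,q,s$ be arbitrary. For all data in an open and dense subset of $\mathcal D$ there are a homeomorphism $H$ of $\mathcal U$ and a function $G\in C^\infty(\mathcal U)$, with $DG\neq0$ wherever $G=0$, such that*

$$H(\{G>0\})\subseteq M\cap\mathcal U\subseteq H(\{G\ge0\})=\overline M\cap\mathcal U.\tag{1.2}$$

**Proof.** In any nonempty open subset of $\mathcal D$, choose a transversal $a^*$ which is also a regular value of $(x,a)\mapsto a$ on every $S$ from Lemma 1.5.

Let $p=(x,a^*)\in S$. Choose stratified fields whose values at $p$ lie in $T_pS$ and project to a basis of the $a$-space. Subtracting a Lipschitz combination of them removes the $a$-component of any exit field near $p$. The result restricts to an exit field for $A(a^*)$. This correction preserves nontangency to $S$ at $p$, and it does not change a value at $p$ whose $a$-component is already zero.

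Apply it to the stratified fields and to the field from Lemma 1.5. We see that the slices $\{x\in\mathcal U\mid(x,a^*)\in S\}$ satisfy the hypothesis of Lemma 1.6 for $A(a^*)\cap\mathcal U$. Together with Lemma 1.4, this gives (1.2) on a whole neighborhood of $a^*$ in $\mathcal D$. $\square$

## 2. Two equations, an obstruction to every such model

We begin with an arrangement of hyperplanes. Until Theorem 2.4, let $q\ge187$ and identify $\mathbb R^q$ with $\mathbb R^q\times\{0\}\subset\mathbb R^{q+1}$.

**Lemma 2.1.** *There are an even number $d\ge4$, linear forms $L_j,V_j$ $(1\le j\le d)$ on $\mathbb R^{q+1}$, and sign vectors $\sigma^0,\dots,\sigma^{N-1}\in\{\pm1\}^d$, no two equal or opposite, with the following properties.*

*(i) For $i\ne j$, the product $\sigma_i^\kappa\sigma_j^\kappa$ takes both signs as $\kappa$ varies.*

*(ii) Let $J\subseteq\{1,\dots,d\}$. If $|J|\in\{0,2\}$, or if $|J|=3$ and $\kappa=0$, there is a point $p^{\kappa,J}\in\mathbb R^q$ at which $L_j=0$ for $j\in J$ and $\sigma_j^\kappa L_j>0$ for $j\notin J$.*

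*(iii) If $y\in\mathbb R^{q+1}\setminus\{0\}$ and $\sigma_j^\kappa L_j(y)<0$ for at most one $j$, then $\sigma_j^\kappa V_j(y)>0$ for all $j$.*

**Proof.** Let $N\ge37$ be the largest prime with $5N+2\le q$, and put $m:=\lfloor N/4\rfloor\geq 9$. Then $q<(m-2)N$. This is checked directly for $N\le47$, and follows from Bertrand's postulate for $N\ge53$.

Take $d:=2mN$, and label the indices as $j=(\mu,i)$ with $\mu\in\mathbb Z/N$ and $1\le i\le2m$. For $\kappa\in\mathbb Z/N$ put

$$\sigma^\kappa_{(\mu,i)}:=\begin{cases}1,&\kappa=\mu,\\ (-1)^{i+1},&\kappa=\mu\pm i,\\ (-1)^i,&\text{otherwise.}\end{cases}$$

For fixed $j$, the rarer sign occurs on the set $\{\mu-i,\mu+i\}$ or $\{\mu-i,\mu,\mu+i\}$. This set determines $\mu$, which is its mean in $\mathbb Z/N$, and then also $i$. This proves (i). On the indices $(\kappa,i)$ the vector $\sigma^\kappa$ is constant and the other sign vectors are not. So no two are equal or opposite.

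Consider the space of tuples $y=(y^\kappa)_{\kappa\in\mathbb Z/N}$ of univariate polynomials of degree at most $m-3$. It has dimension $(m-2)N$. For small $\varepsilon>0$, choose pairwise distinct numbers $z_j$ with $|z_{(\mu,i)}-\lceil i/2\rceil|<\varepsilon$. For $j=(\mu,i)$ define

$$L_j(y):=y^\mu(z_j)+\varepsilon\sum_{\kappa\ne\mu}\sigma_j^\kappa\,y^\kappa(z_j),\qquad V_j(y):=\sum_\kappa\sigma_j^\kappa\sum_{l=1}^m y^\kappa(l).$$

For (ii), take $y^\kappa(z)=\prod_{j\in J}(z-z_j)^2$ and let the other components vanish. All the required points lie in a subspace of dimension $7+5(N-1)=5N+2$. We choose subspaces $\mathbb R^q\subset\mathbb R^{q+1}$ containing it.

By compactness of the unit sphere, it suffices to check (iii) in the limit $\varepsilon=0$. Then $L_{(\mu,i)}(y)=y^\mu(\lceil i/2\rceil)$, so each of the $m$ nodes belongs to a pair of indices.

Let $\mu\ne\kappa$. At most one pair has equal signs in $\sigma^\kappa$, and at most one pair contains the exceptional index. Hence $y^\mu$ vanishes at $m-2$ nodes, and $y^\mu=0$. The remaining component $y^\kappa\ne0$ is nonnegative at all $m$ nodes. Thus $\sigma_j^\kappa V_j(y)=\sum_l y^\kappa(l)>0$. $\square$

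By (ii) for triples, any four of the forms $L_j$ are linearly independent on $\mathbb R^q$. Put

$$\Pi:=L_1\cdots L_d\quad\text{on }\mathbb R^q,\qquad e^\kappa:=p^{\kappa,\emptyset}.$$

For each pair $(\kappa,J)$ in (ii) with $J\ne\emptyset$, we have a *test segment*

$$\{p^{\kappa,J}+te^\kappa\mid -1\le t\le1\}.$$

We scale first the points $p^{\kappa,J}$ and then the vectors $e^\kappa$ so that each test segment lies in the interior of $Z$ and satisfies

$$\sigma_j^\kappa L_j>0\quad(j\notin J),\qquad \sigma_j^\kappa V_j>0\quad(1\le j\le d).\tag{2.1}$$

This is possible by (ii) and (iii).

Let $P+\mathrm iQ$ be continuous and zero-free on a segment, with $P\ne0$ at both ends. Choose a continuous argument $\vartheta$. Where $P\ne0$, let $h$ be the integer nearest to $\vartheta/\pi$. The absolute difference of $h$ at the two ends is called the *turning number*. It is a lower bound for the number of zeros of $P$ on the segment, and small perturbations do not change it.

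The following rigidity lemma is the main step. Its Step 2 resembles the conditions which real roots impose on lower order terms of hyperbolic polynomials (cf. [1]).

**Lemma 2.2 (Rigidity).** *There is $\eta>0$ with the following property. Let $P\in C^d(Z)$ be even, with $\|P-\Pi\|_{C^d}<\eta$, and let $Q$ be continuous. If $P+\mathrm iQ$ is zero-free with turning number $|J|$ on every test segment, then it has a zero in $Z$.*

**Proof.** Suppose there are zero-free counterexamples $P_\nu+\mathrm iQ_\nu$ with $\eta_\nu\to0$. Each has a continuous argument $\vartheta_\nu$ on $Z$. The corresponding function $h_\nu$ is locally constant on $\{P_\nu\ne0\}$.

*Step 1: rescaling.* Let $R_{\nu,l}$ be the homogeneous Taylor term of $P_\nu$ of degree $l$ at the origin. Since $P_\nu$ and $d$ are even, $R_{\nu,d-1}=0$. Using the maximum norm on $Z$, put

$$\rho_\nu:=\max_{l\le d-2}\|R_{\nu,l}\|^{1/(d-l)} .$$

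Then $\rho_\nu\to0$, and Taylor's formula gives

$$|P_\nu(y)-\Pi(y)|\le C\eta_\nu|y|^d+\sum_{l\le d-2}\rho_\nu^{d-l}|y|^l.\tag{2.2}$$

Suppose $\rho_\nu=0$ for a large $\nu$. Then $P_\nu$ has no zero, apart from the origin, on the segments joining $0$ to the ends of a test segment. Both end values of $h_\nu$ are therefore within $1/2$ of $\vartheta_\nu(0)/\pi$. This contradicts $|J|\ge2$.

So $\rho_\nu>0$. Along a subsequence,

$$\rho_\nu^{-d}P_\nu(\rho_\nu y)\longrightarrow\Pi(y)+R(y)\quad\text{in }C^d_{\rm loc}(\mathbb R^q),$$

where $R\ne0$ is a polynomial of degree $d-k$ with $k\ge2$. Let $R^*$ be its leading form. We shall show that $R^*=0$, which is absurd.

*Step 2: conditions at double and triple intersections.* Fix a test segment and write $e=e^\kappa$. Let $p\in\mathbb R^q$ be close to $p^{\kappa,J}$, with $L_j(p)=0$ for $j\in J$.

The points $p+e$ and $p^{\kappa,J}+e$ give the same nonzero signs to all $L_j$. On the convex cone $K$ which they span we thus have $|\Pi(y)|\ge c|y|^d$ with $c>0$. By (2.2), there is a constant $C'$ such that, for large $\nu$, $P_\nu$ has no zero on the connected set $K\cap\{C'\rho_\nu\le|y|\le1\}$. The same holds with $-e$ in place of $e$. For each small $\varepsilon>0$ and all large $\nu$ we conclude that

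$$h_\nu\big(\rho_\nu(p\pm e)/\varepsilon\big)=h_\nu(p^{\kappa,J}\pm e).$$

Hence $t\mapsto P_\nu(\rho_\nu(p+te)/\varepsilon)$ has at least $|J|$ zeros in $[-1,1]$. By Rolle's theorem, the limit $t\mapsto(\Pi+R)((p+te)/\varepsilon)$ has at least $|J|$ zeros there, counted with multiplicity.

Write $\Pi(p+te)=t^{|J|}U(t)$, where $U$ has no zero on $[-1,1]$. Multiplying the limit function by $\varepsilon^d/U(t)$ gives

$$t^{|J|}+\varepsilon^k\big(b(t)+O(\varepsilon)\big),\qquad b(t):=R^*(p+te)/U(t),\tag{2.3}$$

with the error measured in $C^1[-1,1]$.

If $|J|=2$ and $b(0)>0$, then (2.3) is positive for small $\varepsilon$, which is impossible.

If $|J|=3$ and $b(0)\ne0$, then every zero of (2.3) satisfies $|t|\ge c'\varepsilon^{k/3}$ with $c'>0$. The derivative $3t^2+O(\varepsilon^k)$ is then positive at every zero. So there is only one zero, and it is simple, which is again impossible.

We have proved

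$$b(0)\le0\quad\text{if }|J|=2,\qquad R^*(p)=0\quad\text{if }|J|=3.\tag{2.4}$$

*Step 3: counting degrees.* By (2.4), $R^*$ vanishes on an open part of every subspace $\{L_i=L_j=L_l=0\}$, hence on all of it. On $\{L_i=L_j=0\}$ it is therefore divisible by the remaining $d-2$ forms, which are pairwise nonproportional there. Since $\deg R^*\le d-2$, there is a constant $\gamma_{ij}$ with

$$R^*=\gamma_{ij}\prod_{l\ne i,j}L_l\qquad\text{on }\{L_i=L_j=0\}.$$

For $J=\{i,j\}$ we get $b(0)=\gamma_{ij}/(L_i(e^\kappa)L_j(e^\kappa))$. So (2.4) gives $\gamma_{ij}\sigma_i^\kappa\sigma_j^\kappa\le0$ for every $\kappa$, and $\gamma_{ij}=0$ by Lemma 2.1(i).

On $\{L_i=0\}$, the form $R^*$ is now divisible by $d-1$ pairwise nonproportional linear forms, so it vanishes there. Thus $\Pi$ divides $R^*$, and $R^*=0$. $\square$

In one more variable, on the other hand, zeros can be avoided.

**Lemma 2.3.** *There are real forms $P,Q$ of positive even degrees on $\mathbb R^{q+1}$ such that:*

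*(a) their only common real zero is the origin;*

*(b) their restrictions to $\mathbb R^q$ satisfy the hypotheses of Lemma 2.2;*

*(c) the map $(P,Q)(\cdot,0)$ has no singular complex zero except the origin.*

**Proof.** For small $\delta>0$ put

$$P:=\operatorname{Re}\prod_{j=1}^d(L_j+\mathrm i\delta V_j).$$

Its restriction to $Z$ is within $\eta$ of $\Pi$. In the unit sphere $S^q\subset\mathbb R^{q+1}$ consider the open sets

$$O_\kappa:=\{y\in S^q\mid\sigma_j^\kappa V_j(y)>0\text{ for all }j\}.$$

The $2N$ sets $\pm O_\kappa$ are pairwise disjoint. On $O_\kappa$, and on the open cone over it, define

$$\Theta_\kappa:=\sum_j\arg\big(\sigma_j^\kappa(L_j+\mathrm i\delta V_j)\big),$$

with each argument in $(0,\pi)$. There $s_\kappa P$ is a positive multiple of $\cos\Theta_\kappa$, where $s_\kappa:=\prod_j\sigma_j^\kappa$.

By Lemma 2.1(iii), at each boundary point of $O_\kappa$ at least two of the numbers $\sigma_j^\kappa L_j$ are negative. By compactness, for small $\delta$ we have $\Theta_\kappa>3\pi/2$ near this boundary. Therefore

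$$\Gamma_\kappa:=\{y\in O_\kappa\mid\Theta_\kappa(y)=3\pi/2\}$$

is compact. It is also open in $S^q\cap\{P=0\}$. By the Stone–Weierstrass theorem there is an even polynomial $Q$ which is negative on all sets $\pm\Gamma_\kappa$ and positive on the rest of $S^q\cap\{P=0\}$. We make it homogeneous by inserting powers of $|y|^2$. This proves (a).

Consider a test segment. By (2.1) it lies in the cone over $O_\kappa$. For small $\delta$, the function $\Theta_\kappa$ runs along it from near $0$ to near $|J|\pi$, and stays in $(0,7\pi/2)$. At a zero of $P$ its value is $\pi/2$, $3\pi/2$ or $5\pi/2$, and in each case $Q$ has the sign of $\sin\Theta_\kappa$. So the linear homotopy from $s_\kappa P+\mathrm iQ$ to $\exp(\mathrm i\Theta_\kappa)$ is zero-free, and its real part does not vanish at the ends. The turning number is thus $|J|$, which proves (b).

Properties (a) and (b) are open among pairs of forms of the given degrees. By Bertini's theorem, a small perturbation also gives (c). $\square$

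**Theorem 2.4 (No topological model).** *Let $r\ge2$, $q\ge r+185$ and $s\ge0$. For every sufficiently large $n$ there is a nonempty open subset of $\mathcal D$ on which $\overline M\cap\mathcal U$ is not a topological manifold with boundary. In particular, this set is not homeomorphic to the feasible set of any ordinary semi-infinite problem with compact index set satisfying EMFCQ.*

**Proof.** First let $r=2$, and put $u^0:=(P,Q)(\cdot,0)$. By Lemma 2.3(c), the space (1.1) of the system $u=u^0$, $w\equiv(1,\dots,1)$ at $y=0$ has finite dimension. Choose $D\geq\max(\deg P,\deg Q)$ such that pairs of polynomials of degree at most $D$ span it.

Let the coordinates of $x\in\mathbb R^n$ be the coefficients of such a pair $x(y)$, leaving any surplus coordinates unused. For a small constant $c>0$, define data $F$ by

$$u(x,y):=u^0(y)+c\,x(y),\qquad g:\equiv-1,\qquad v_\ell:\equiv1.\tag{2.5}$$

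Assumption A holds, the family is versal at $x=0$, and $M(F)=\Omega(F)=:\Omega$.

*Step 1: a symmetry without fixed points.* The substitution $y\mapsto-y$ defines an orthogonal involution $\iota$ of $\mathbb R^n$, acting trivially on unused coordinates. It preserves $\Omega$, since $u^0$ is even. By Lemmas 2.2 and 2.3(b), it has no fixed point in $\Omega$ near $0$.

By Lemma 2.3(a), the maps $(P,Q)(\cdot,\lambda)$ with $\lambda\ne0$ are zero-free. They tend to $u^0$ as $\lambda\to0$. Hence $0\in\overline\Omega\setminus\Omega$.

Any zero of $u(x,\cdot)$ can be made regular by a small affine perturbation. So $A(F)\cap\mathcal U$ lies in the closure of the interior of $A(F)$. Near $0$, the interior of $\overline\Omega$ therefore equals $\Omega$.

*Step 2: the closure is not a manifold.* Suppose that $\overline\Omega$ is a manifold with boundary near $0$. By invariance of domain, its dimension is $n$ and its manifold interior is $\Omega$. Thus $0$ has arbitrarily small neighborhoods in $\overline\Omega$ whose intersections with $\Omega$ are contractible. We can choose balls $B_0\subset\dots\subset B_n$ around $0$ such that each inclusion $\Omega\cap B_k\subset\Omega\cap B_{k+1}$ is null-homotopic and $\Omega\cap B_n$ contains no fixed point of $\iota$.

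We use the standard equivariant extension argument [14]. Start with a map $\varphi:S^0\to\Omega\cap B_0$ satisfying $\varphi(-z)=\iota\varphi(z)$. Given such a map from $S^k$ into $\Omega\cap B_k$, extend it over the upper hemisphere of $S^{k+1}$ within $\Omega\cap B_{k+1}$, and over the lower one by symmetry. We arrive at an equivariant map $\varphi:S^n\to\Omega\cap B_n\subset\mathbb R^n$. By the Borsuk–Ulam theorem, $\varphi(z)=\varphi(-z)=\iota\varphi(z)$ for some $z$. This is a contradiction.

*Step 3: openness.* Let $F^j\to F$. By (T4) and Lemma 1.2, for infinitely many $j$ a local diffeomorphism defined near $0$ carries $A(F)$ to $A(F^j)$. Also $M(F^j)=\Omega(F^j)$ for large $j$, because $g$ stays negative. So these closures are not manifolds either. As the sequence was arbitrary, the same holds on a neighborhood of $F$.

For $r>2$, use (2.5) in $q-r+2$ of the variables $y$, and add $r-2$ equations setting the other variables equal to zero. This changes neither the feasible set nor the space (1.1). $\square$

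**Remark.** In (2.5) the feasible points have empty index sets, but this is inessential. One can modify $u^0$ in a small ball away from the origin so as to create a regular zero, and make $g$ positive on that ball while keeping $g=-1$ near the origin. For small $c$, all index sets are then nonempty, and the feasible set is unchanged.

## 3. Concluding remark

For a given number $r$ of lower level equations, Theorems 1.7 and 2.4 show that $\overline M\cap\mathcal U$ is generically a topological manifold with boundary in all dimensions if and only if $r\le1$. In that case a single smooth inequality describes it up to a homeomorphism.

Lemma 1.4 holds for every $r$. Hence the open set of Theorem 2.4 contains problems for which $\overline M\cap\mathcal U$ is topologically stable under $C^\infty$-small perturbations although it is not a manifold. This contrasts with the ordinary theory of [10].

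The bound $q\ge r+185$ comes from Lemma 2.1 and is not claimed to be optimal. We have not determined the smallest dimensions $q$ and $n$ in which two equations can stably destroy the manifold property.

## References

[1] Atiyah M. F., Bott R., Gårding L. Lacunas for hyperbolic differential operators with constant coefficients I. *Acta Math.*, **124**, 1970, 109–189.

[2] Ball J. M., Zarnescu A. Partial regularity and smooth topology-preserving approximations of rough domains. *Calc. Var. Partial Differential Equations*, **56**, 2017, article 13.

[3] Bony J.-M. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier*, **19**, 1969, 277–304.

[4] Coffman A., Lebl J. Removing isolated zeroes by homotopy. *Topol. Methods Nonlinear Anal.*, **54**, 2019, 275–296.

[5] Davydov A. A., Zakalyukin V. M. The coincidence of generic singularities of solutions of extremal problems with constraints. *J. Math. Sci.*, **103**, 2001, 709–724.

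[6] Guerra Vázquez F., Jongen H. Th., Shikhman V. General semi-infinite programming: symmetric Mangasarian–Fromovitz constraint qualification and the closure of the feasible set. *SIAM J. Optim.*, **20**, 2010, 2487–2503.

[7] Günzel H., Jongen H. Th., Stein O. On the closure of the feasible set in generalized semi-infinite programming. *Cent. Eur. J. Oper. Res.*, **15**, 2007, 271–280.

[8] Jiang X., He C., Hong M., Zhang S. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. *Preprint*, arXiv:2605.14409, 2026.

[9] Jongen H. Th., Rückmann J.-J., Stein O. Generalized semi-infinite optimization: a first order optimality condition and examples. *Math. Programming*, **83**, 1998, 145–158.

[10] Jongen H. Th., Twilt F., Weber G.-W. Semi-infinite optimization: structure and stability of the feasible set. *J. Optim. Theory Appl.*, **72**, 1992, 529–552.

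[11] Kriegl A., Michor P. W. *The Convenient Setting of Global Analysis.* American Mathematical Society, 1997.

[12] Malgrange B. *Ideals of Differentiable Functions.* Oxford University Press, 1966.

[13] Martinet J. *Singularities of Smooth Functions and Maps.* Cambridge University Press, 1982.

[14] Matoušek J. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

[15] Mostowski T. Lipschitz equisingularity. *Dissertationes Math.*, **243**, 1985.

[16] Parusiński A. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, **27**, 1994, 661–696.

[17] Simon C. P., Titus C. J. Removing index-zero singularities with $C^1$ perturbations. In: *Dynamical Systems, Warwick 1974.* Lecture Notes in Math., **468**, Springer, 1975, 278–286.

[18] Weber G.-W. Generalized semi-infinite optimization: on some foundations. *Vychisl. Tekhnol.*, **4**, no. 3, 1999, 41–61.

[19] Wilson F. W. Smoothing derivatives of functions and applications. *Trans. Amer. Math. Soc.*, **139**, 1969, 413–428.
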